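\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\verts}{vert}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\lin}{span}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Mixed-Integer Hulls and Interpolation with Bounded Integer Recourse:\\ Nearly Tight Exponents in Fixed Integer Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the integer points $x$ of a rational polytope $Q\subseteq\R^n$ that cannot be completed to an integer point $(x,y)$ of a convex set $C\subseteq\R^n\times[-2^\varphi,2^\varphi]^p$. Fix $n$, $p$ and the number of vertices of $Q$, and let these vertices have encoding size at most $\varphi$. For every such $C$, the convex hull of these points has $O(\varphi^{e})$ vertices, where $e=n+(p+1)2^p$. For an arbitrary map from the integer points of $Q$ to those of $[-2^\varphi,2^\varphi]^p$, an expected $O(\varphi^{2e+2})$ evaluations yield points of its graph whose convex hull contains an integer point above every integer point of $Q$. The same number of recourse problems determines the worst scenario for any quasiconvex cost. For $p\ge7$, all three quantities can be $\Omega(\varphi^{2^{p-7}})$ even if $Q$ is a square. Hence, for fixed $n\ge2$, the optimal exponents are $2^{p+O(\log p)}$. If $C$ is a rational polytope and $Q$ is given by its vertices, we also admit any number of continuous variables in both $x$ and $y$, and compute the closed convex hull in polynomial time for fixed $n$ and $p$.
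\end{abstract}

\noindent\textbf{\textit{Keywords---}} Mixed-integer hull, integer recourse, parametric integer programming, oracle complexity

\section{Introduction}

Let $Q\subseteq\R^n$ be a rational polytope and let $C\subseteq\R^n\times\R^p$ be convex. We regard the integer points $x$ of $Q$ as scenarios, and an integer vector $y$ with $(x,y)\in C$ as a recourse decision for $x$. Our subject is the set of infeasible scenarios
\[
S(Q,C)=\{x\in Q\cap\Z^n : (x,y)\notin C\text{ for all }y\in\Z^p\}
\]
and its convex hull. For $C=\emptyset$ this is the integer hull of $Q$. Cook, Hartmann, Kannan and McDiarmid~\cite{CHKM} proved that in fixed dimension it has $O(m^n\varphi^{n-1})$ vertices if $Q$ is given by $m$ inequalities of encoding size $\varphi$. Hartmann~\cite{Hartmann} showed how to list them, and B\'ar\'any, Howe and Lov\'asz~\cite{BHL} showed that the exponent $n-1$ is optimal. Hildebrand, Oertel and Weismantel~\cite{HOW} carried the polynomial bound over to mixed-integer hulls with any number of continuous variables, for polytopes given by their vertices. So without integer recourse a few scenarios decide everything: a convex set containing the vertices of the hull contains all scenarios, and a convex cost is largest at a vertex.

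For $p\ge1$ these vertices no longer suffice, because a convex combination of integer decisions need not be integer. If $n,p$ are fixed and $C$ is a polytope given by $m$ inequalities, then Kannan~\cite{Kannan} and Eisenbrand and Shmonin~\cite{ES} decide in polynomial time whether $S(Q,C)$ is empty, and Barvinok and Woods~\cite{BW} count its points. The partition of the scenarios used in~\cite{ES} has up to $(m\varphi)^{p^{O(p)}}$ parts. These results do not cover nonlinear sets, and eliminating continuous recourse variables can make $m$ exponential. For nonlinear sets, Hildebrand and G\"o{\ss}~\cite{HG} treat the removal of finitely many convex sets whose boundaries meet only within given hyperplanes. In a continuous setting, Goldberg and Marmolejo-Coss\'io~\cite{GM} approximately learn a finite convex partition from label queries.

We show that few scenarios suffice also with bounded integer recourse, however complicated $C$ is, and we determine the exponent of $\varphi$ up to a factor $O(p)$. Throughout, $n$ and $p$ are fixed, $\varphi\ge2$ is an integer, $V\subseteq\Q^n$ is a finite set of points of encoding size at most $\varphi$, and
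\[
Q=\conv(V),\qquad Y=[-2^\varphi,2^\varphi]^p,\qquad e=n+(p+1)2^p .
\]

In Section~\ref{sec:chains}, we certify that a polytope in $\R^p$ has no integer point by $2^p$ short chains of cuts, all in directions of bounded width. This certificate replaces the branching tree with $p^{O(p)}$ nodes that underlies~\cite{Lenstra,Kannan,ES}. In Section~\ref{sec:hull}, we use it to prove that $\conv(S(Q,C))$ has $O(|V|^{n+1}\varphi^e)$ vertices for every convex set $C\subseteq\R^n\times Y$.

In Section~\ref{sec:oracle}, we consider an arbitrary map $\sigma\colon Q\cap\Z^n\to Y\cap\Z^p$ that we can only evaluate. With an expected $O(|V|^{2n+2}\varphi^{2e+2})$ evaluations we find points of its graph whose convex hull contains an integer point above every scenario. The decisions interpolated in this way satisfy every convex constraint that $\sigma$ satisfies, although the algorithm sees none of these constraints.

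In Section~\ref{sec:lower}, we show that in both results the exponent must grow like $2^p$, already for $n=2$. In Section~\ref{sec:mixed}, we return to the setting of~\cite{HOW}. For polytopes, we compute the closed convex hull of the infeasible scenarios in polynomial time, with any number of continuous scenario variables and continuous recourse variables.

For optimization, the upper and lower bounds read as follows.

\begin{theorem}[Worst scenario with integer recourse]\label{thm:maxmin}
Fix $n,p$ and suppose that $Q\cap\Z^n\neq\emptyset$. Let $f\colon\R^{n+p}\to\R\cup\{+\infty\}$ be quasiconvex. Suppose that an oracle returns, for $x\in Q\cap\Z^n$, the value
\[
\Phi(x)=\min\{f(x,y):y\in Y\cap\Z^p\}
\]
and a minimizer. Then a maximizer of $\Phi$ over $Q\cap\Z^n$ can be found by a zero-error randomized algorithm with an expected $O(|V|^{2n+2}\varphi^{2e+2})$ oracle calls. It can also be found deterministically in time polynomial in $|V|$ and $\varphi$. For $n=2$, $|V|=4$ and $p\ge7$, every algorithm with error probability at most $1/3$ needs an expected $\Omega(\varphi^{2^{p-7}})$ calls on some instance.
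\end{theorem}

The case $p=0$ contains integer concave minimization. Continuous recourse variables may be hidden in $f$, since partial minimization preserves quasiconvexity. The nearly tight exponents concern the numbers of vertices and of oracle calls. The running times, and the number of calls of the deterministic algorithm, are polynomials whose degrees we do not optimize.

\paragraph{Notation:}
For $K\subseteq\R^n\times\R^p$ we write $K_x=\{y:(x,y)\in K\}$, and $\proj_x$ denotes the projection onto the first $n$ coordinates. The width of a polytope $F$ in direction $c$ is $w_c(F)=\max_{y\in F}c^Ty-\min_{y\in F}c^Ty$, and $w(F)$ is its minimum over all nonzero integer $c$. By $\vol$ we mean volume within the affine hull, with value $1$ for a point. Two positive numbers are \emph{similar} if they lie in a common interval $[2^j,2^{j+1})$, $j\in\Z$. Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$ when $\varphi$ grows, may depend on $n$ and $p$. A number is \emph{bounded} if it is at most such a constant. The answer of an oracle depends only on the query. An oracle call or a comparison of two values of $\Phi$ counts as one step. We use freely that the encoding sizes of the vertices and of the inequalities of a polytope bound each other polynomially, and linearly in fixed dimension~\cite[Theorem 10.2]{Schrijver}.

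\section{Reduction to $2^p$ chains of cuts}\label{sec:chains}

In this section $p\ge1$. We need two classical results. By the flatness theorem, there is a constant $\omega\ge1$ such that $w(F)\le\omega$ for every full-dimensional polytope $F\subseteq\R^{p'}$, $1\le p'\le p$, without integer points; see~\cite[Theorem 2.1]{ES}. By Doignon's theorem~\cite{Doignon}, if finitely many convex sets in $\R^p$ have no common integer point, then at most $2^p$ of them already have none.

We first strengthen the flatness theorem: the flat direction can be chosen so that its Chv\'atal--Gomory cut reaches a prescribed integer point.

\begin{lemma}[Cuts in flat directions]\label{lem:cut}
There is a constant $\kappa\ge1$ with the following property. Let $1\le p'\le p$, let $F\subseteq\R^{p'}$ be a full-dimensional polytope without integer points, and let $z\in\Z^{p'}$. Then some $c\in\Z^{p'}\setminus\{0\}$ satisfies
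\[
\max_{y\in F}c^T(y-z)\le\tfrac14\qquad\text{and}\qquad w_c(F)\le\kappa\, w(F).
\]
\end{lemma}

\begin{proof}
Assume $z=0$ and put $h(c)=\max_{y\in F}c^Ty$. Then $\|c\|:=w_c(F)=h(c)+h(-c)$ is a norm. If $w(F)\le\frac14$, take a vector attaining $w(F)$, with a suitable sign. Otherwise it suffices to find a nonzero integer vector $c$ of bounded norm with $h(c)\le\frac14$.

We construct linearly independent integer vectors $c_1,c_2,\dots$ until such a vector appears. The flatness theorem gives $c_1$ with norm at most $\kappa_1=\omega$. Suppose that $c_1,\dots,c_k$ have norm at most a constant $\kappa_k$, and let $G$ be the matrix with these rows. We are done if some $h(\pm c_i)\le\frac14$, so we may assume $|c_i^Ty|\le\kappa_k$ on $F$. Set $N=\lceil 8k\kappa_k\rceil$ and $\epsilon=N^{-k}/8$.

Suppose first that $h(G^Ta)<\epsilon$ for some $a\in\R^k$ with $\|a\|_\infty=1$. Dirichlet's theorem gives an integer $1\le q\le N^k$ and $b\in\Z^k$ with $\|qa-b\|_\infty\le1/N$. Then $b\ne0$, and the nonzero integer vector $c=G^Tb$ satisfies
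\[
h(c)\le q\epsilon+k\kappa_k/N\le\tfrac14,\qquad \|c\|\le k(N^k+1)\kappa_k .
\]

Otherwise $GF$ contains the $\ell_1$-ball of radius $\epsilon$ around $0$. Then $F'=F\cap\ker G$ is nonempty and full-dimensional in $\ker G$. As $0\notin F$, this forces $k<p'$. The flatness theorem in the lattice $\Z^{p'}\cap\ker G$ gives an integer vector $c'$ outside the row space of $G$ with $w_{c'}(F')\le\omega$. Let $\alpha$ be the maximum of $c'^Ty$ on $F'$. By linear programming duality there is $\lambda\in\R^k$ such that $g=c'-G^T\lambda$ satisfies $g^Ty\le\alpha$ on $F$.

Put $\delta=\epsilon/(k\kappa_k)$. For $y\in F$, choose $y'\in F$ with $Gy'=-\delta Gy$. Then $(\delta y+y')/(1+\delta)\in F'$, so $\delta g^Ty+\alpha\ge(1+\delta)(\alpha-\omega)$. Hence $\|g\|\le(1+1/\delta)\omega$. The integer vector $c_{k+1}=c'-G^T\lfloor\lambda\rfloor$ is independent of $c_1,\dots,c_k$ and has norm at most $\kappa_{k+1}=(1+1/\delta)\omega+k\kappa_k$. Since this case requires $k<p'$, the construction ends with the desired vector.
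\end{proof}

We will apply Lemma~\ref{lem:cut} repeatedly, each time inside the previous cutting hyperplane. The use of Dirichlet's theorem to replace a halfspace by a lexicographic sequence of integer ones goes back to Frank and Tardos~\cite{FT}; Dadush and Tiwari~\cite{DT} apply it to branching proofs. Here we must control widths rather than coefficients.

Let $\Lambda\neq\{0\}$ be the intersection of $\Z^p$ with a linear subspace. A \emph{direction} of $\Lambda$ is a nonzero homomorphism $\Lambda\to\Z$. Every direction is induced by a vector of $\Z^p$. We fix one of minimum encoding size and identify the direction with it. For every rational subspace $E\subsetneq\lin\Lambda$ we also fix a direction of minimum encoding size that vanishes on $E$. Let $F$ be a nonempty rational polytope in a translate of $\lin\Lambda$. A direction $c$ is \emph{short} for $F$ if
\begin{itemize}
\item $F$ is full-dimensional in that translate and $w_c(F)\le\kappa\,w_{c'}(F)$ for all directions $c'$ of $\Lambda$, or
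\item $F$ has lower dimension and $c$ is the direction fixed for $\lin(F-F)$ or its opposite.
\end{itemize}

A \emph{chain} for a rational polytope $F\subseteq\R^p$ is a sequence $(c_1,\beta_1),\dots,(c_l,\beta_l)$ in $\Z^p\times\Z$, with $1\le l\le p$, that has the following properties. Put
\begin{gather*}
\Lambda_j=\{y\in\Z^p:c_i^Ty=0\text{ for }i<j\},\qquad F_j=\{y\in F:c_i^Ty=\beta_i\text{ for }i<j\},\\
\mu_j=\max_{y\in F_j}c_j^Ty-\beta_j .
\end{gather*}
For each $j\le l$, the slice $F_j$ is nonempty and $c_j$ is a direction of $\Lambda_j$ that is short for $F_j$. Moreover,
\begin{equation}\label{eq:chain}
w_{c_j}(F_j)\le\kappa\omega\quad(j\le l),\qquad 0\le\mu_j\le\tfrac14\quad(j<l),\qquad -1\le\mu_l<0 .
\end{equation}
The chain \emph{cuts off} a point $y$ if the vector $(c_j^Ty-\beta_j)_{j\le l}$ is zero or its first nonzero entry is positive.

\begin{lemma}[Covering by chains]\label{lem:chains}
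Let $F\subseteq\R^p$ be a nonempty rational polytope without integer points. There are $2^p$ chains for $F$, not necessarily distinct, such that every point of $\Z^p$ is cut off by one of them. If the vertices of $F$ have encoding size $O(\varphi)$, then in each chain the numbers $-\mu_l$ and $\vol(F_j-F_j)$ lie between $2^{-O(\varphi)}$ and $2^{O(\varphi)}$.
\end{lemma}

\begin{proof}
Given $z\in\Z^p$, we build a chain that cuts off $z$, maintaining $\emptyset\ne F_j\subseteq z+\lin\Lambda_j$. As $z\notin F$, we have $\Lambda_j\ne\{0\}$. There is a short direction $c_j$ with $c_j^T(y-z)\le\frac14$ on $F_j$ and $w_{c_j}(F_j)\le\kappa\omega$. In the full-dimensional case this follows from Lemma~\ref{lem:cut} and the flatness theorem. In the other case it is a choice of sign.

If $c_j^T(y-z)$ vanishes somewhere on $F_j$, we put $\beta_j=c_j^Tz$ and continue. If not, it is negative on $F_j$, after passing to the opposite direction if necessary. We then put $\beta_j=\lfloor\max_{y\in F_j}c_j^Ty\rfloor+1\le c_j^Tz$ and stop. The rank of $\Lambda_j$ drops in each step, so we stop after at most $p$ steps, and $z$ is cut off.

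Each slice has finitely many short directions, and \eqref{eq:chain} leaves at most two values for $\beta_j$. Thus $F$ has finitely many chains. The points not cut off by a given chain form a convex set, so Doignon's theorem gives the first claim.

For the second claim, suppose that the pairs before $(c_j,\beta_j)$ have size $O(\varphi)$. Then the vertices of $F_j$ have size $O(\varphi)$, and so does a basis of $\Z^p$ that contains a basis of $\Lambda_j$. In the full-dimensional case, each basis vector of $\Lambda_j$ is a linear combination of at most $p$ differences of vertices of $F_j$, with coefficients of absolute value $2^{O(\varphi)}$. By \eqref{eq:chain}, $c_j$ takes values of absolute value $2^{O(\varphi)}$ on these vectors, so it has size $O(\varphi)$. In the other case this follows from Cramer's rule. Hence $\beta_j$ and $\mu_j$ have size $O(\varphi)$ too, and the bounds follow by induction.
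\end{proof}

The directions in the chains vary with the polytope. The next lemma limits this variation.

\begin{lemma}[Few short directions]\label{lem:few}
There is a constant $D$ with the following property. For every nonempty rational polytope $F$ in a translate of $\lin\Lambda$, there are vectors $g_1,\dots,g_p\in\R^p$ and a set of at most $D$ directions of $\Lambda$ that contains all short directions of every rational polytope $F'$ in a translate of $\lin\Lambda$ with
\[
\dim F'=\dim F,\qquad \vol(F'-F')\ge\tfrac12\vol(F-F),\qquad w_{g_i}(F')\le2w_{g_i}(F)\ \ (i\le p).
\]
\end{lemma}

\begin{proof}
Let $k=\dim F$. The case $k=0$ is immediate. Otherwise choose $k$ vectors in $F-F$ that span a parallelepiped of maximum volume, extend them to a basis of $\R^p$, and let $g_1,\dots,g_p$ be the dual basis. In these coordinates $F-F$ lies in $[-1,1]^k\times\{0\}$ and contains the unit cross-polytope of $\R^k\times\{0\}$. The symmetric convex set $F'-F'$ lies in $[-2,2]^k\times\{0\}$ and has volume at least $2^{k-1}/k!$. It therefore contains $[-\rho,\rho]^k\times\{0\}$ for a constant $\rho>0$, and
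\[
\rho(F-F)\subseteq F'-F'\subseteq 2p\,(F-F).
\]
In the lower-dimensional case, $F$ and $F'$ thus have the same two short directions. In the full-dimensional case, consider the norm $c\mapsto w_c(F)$ on the dual lattice of $\Lambda$. A short direction for $F'$ is at most $2p\kappa/\rho$ times as long as a shortest nonzero lattice vector. By a packing argument there are at most $(4p\kappa/\rho+1)^p$ such vectors.
\end{proof}

\section{Integer hull of the infeasible scenarios}\label{sec:hull}

The classical bounds on integer hulls~\cite{Shevchenko,HL,CHKM} group the integer points by the magnitudes of their slacks. If $u$ and $v$ are in one group, then $2v-u$ is again an integer point of the polytope. We prove a statement of this kind for $S(Q,C)$. The averages and the subsystem in the statement are needed only in Section~\ref{sec:oracle}.

\begin{lemma}[Reflection]\label{lem:reflect}
Let $M$ be a bounded positive integer. Let $K$ be a possibly empty polytope with vertices in $(Q\times Y)\cap\Z^{n+p}$, described by a finite system of inequalities, and let $\emptyset\ne A_0\subseteq S(Q,K)$. There are a point $v\in A_0$, a set $B\subseteq A_0$ with
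\[
|B|\ge|A_0|/T,\qquad T=O(|V|^{n+1}\varphi^e),
\]
and a polyhedron $K'\supseteq K$ defined by a bounded number of the inequalities, such that
\[
2v-\tfrac1M(u_1+\dots+u_M)\in S(Q,K')\subseteq S(Q,K)\qquad\text{for all }u_1,\dots,u_M\in B .
\]
\end{lemma}

\begin{proof}
We start with $A=A_0$ and repeatedly replace $A$ by a subset.

\emph{Step 1: staying in $Q$.}
Each $x\in A$ lies in the relative interior of one of at most $|V|^{n+1}$ simplices with vertices in $V$. Its barycentric coordinates are at least $2^{-O(\varphi)}$, and the largest is at least $1/(n+1)$. Losing a factor $O(|V|^{n+1}\varphi^n)$, we may assume that all points of $A$ use the same simplex, have similar coordinates, and are congruent modulo $M$. Then $2v-\frac1M\sum_su_s\in Q\cap\Z^n$ for all $v,u_1,\dots,u_M\in A$.

\emph{Step 2: empty fibers.}
Suppose that $K_x=\emptyset$ for at least half of the points of $A$, which is always so if $p=0$. Describe $\proj_x(K)$ by integer inequalities $a^Tx\le\alpha$ of size $O(\varphi)$, and let $\psi(x)$ be the maximum of $a^Tx-\alpha$ over them. Losing a factor $O(\varphi)$, we may assume that the values of $\psi$ on $A$ are positive and similar. Take $B=A$, any $v\in A$, and an inequality attaining $\psi(v)$. Every $u\in B$ satisfies $a^Tu-\alpha<2\psi(v)$, so all the reflected points violate this inequality. It is implied by at most $n+p+1$ inequalities of $K$, and these define $K'$.

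From now on we may assume that $K_x\neq\emptyset$ for all $x\in A$.

\emph{Step 3: chains.}
For each $x\in A$, choose $2^p$ chains for $K_x$ by Lemma~\ref{lem:chains}. Write $c_{ij}(x)$, $\beta_{ij}(x)$, $F_{ij}(x)$ and $\mu_{ij}(x)$ for the data of the $i$-th chain. We call $(i,j)$ a \emph{node}. We restrict $A$ so that
\begin{itemize}
\item the lengths $l_i$, the dimensions of the slices $F_{ij}(x)$, and the residues of the $\beta_{ij}(x)$ modulo $M$ do not depend on $x$;
\item for each node the numbers $\vol(F_{ij}(x)-F_{ij}(x))$ are similar, and for each $i$ the numbers $-\mu_{il_i}(x)$ are similar.
\end{itemize}
This loses a factor $O(\varphi^{(p+1)2^p})$. All later restrictions lose only constant factors.

\emph{Step 4: common directions and patterns.}
A node $(i,j)$ is \emph{settled} if $c_{i1}(x),\dots,c_{ij}(x)$ are the same for all $x\in A$. It is \emph{open} if it is the first node of its chain that is not settled. Let $\Gamma=\lceil2\kappa\omega\rceil+3$. A \emph{pattern} assigns to each chain $i$ an index $j_i\le l_i$ and an integer $o_i\in[-\Gamma,-1]$. There are boundedly many patterns. For each $x\in A$, a pattern defines the system
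\begin{equation}\label{eq:pattern}
c_{ij}(x)^Ty=\beta_{ij}(x)\quad(j<j_i),\qquad c_{ij_i}(x)^Ty=\beta_{ij_i}(x)+o_i\qquad(i=1,\dots,2^p).
\end{equation}
This system has no integer solution, since no chain of $K_x$ would cut off such a solution. We apply the following two operations as long as possible.
\begin{enumerate}[(a)]
\item If at an open node at least $|A|/(2^{p+1}D)$ points use the same direction, restrict $A$ to these points.
\item Take a pattern that has not been treated and whose nodes $(i,j_i)$ are all settled. Then \eqref{eq:pattern} reads $Gy=b(x)$ with an integer matrix $G$ independent of $x$. Choose a real vector $\theta$ with $G^T\theta\in\Z^p$ and restrict $A$ so that
\begin{equation}\label{eq:theta}
\theta^Tb(x)\in\gamma(x)+[\tfrac13,\tfrac12]\qquad\text{for all }x\in A,
\end{equation}
where the $\gamma(x)$ are integers that are congruent modulo $M$.
\end{enumerate}

To see that (b) can keep a constant fraction of $A$, we use the random character argument known from sum-free sets~\cite{AK}. The vectors $\theta$ with $G^T\theta\in\Z^p$, taken modulo integer vectors, form a compact group. Choose $\theta$ uniformly in it. Since $Gy=b(x)$ has no integer solution, some element of the group has $\theta^Tb(x)\notin\Z$~\cite[Corollary 4.1a]{Schrijver}. Hence $\theta^Tb(x)$ is uniformly distributed on a nontrivial closed subgroup of $\R/\Z$. Such a subgroup has at least $\frac15$ of its mass in $[\frac13,\frac23]$, and by symmetry at least $\frac1{10}$ in $[\frac13,\frac12]$. So some $\theta$ allows us to keep $|A|/(10M)$ points.

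Operation (a) settles a node and operation (b) treats a pattern, so the process ends after a bounded number of operations.

\emph{Step 5: choice of $v$, $B$ and $K'$.}
Take any $v\in A$. At an open node $(i,j)$, all points of $A$ have the same lattice $\Lambda_j$. Apply Lemma~\ref{lem:few} to $F_{ij}(v)$. Since (a) does not apply, fewer than $|A|/2^{p+1}$ points use one of the directions given by the lemma. By Step~3, every other point $u\in A$ satisfies
\begin{equation}\label{eq:wide}
w_g(F_{ij}(u))>2w_g(F_{ij}(v))
\end{equation}
for one of the $p$ vectors $g$ of the lemma. There are at most $2^p$ open nodes. Hence we find a set $B\subseteq A$ with $|B|\ge|A|/(2p^{2^p})$, and one vector $g$ for each open node, such that \eqref{eq:wide} holds for all $u\in B$.

Consider the maximum and the minimum over $F_{ij}(v)$ of $g^Ty$ at each open node, and of $c_{ij}^Ty$ at each settled node. By linear programming duality, each of these values is implied by the equations of the slice and at most $p$ inequalities of $K$. Let all these inequalities define $K'$. The corresponding slices $F'_{ij}(v)$ of $K'_v$ then have the same maxima and minima.

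\emph{Step 6: the reflected points are infeasible.}
Let $u_1,\dots,u_M\in B$, and let a bar denote the average of a quantity over these points. Put $x^*=2v-\bar u$ and $\beta^*_{ij}=2\beta_{ij}(v)-\bar\beta_{ij}\in\Z$. Suppose that $(x^*,y^*)\in K'$ for some $y^*\in\Z^p$.

We say that $y^*$ \emph{reaches} the node $(i,j)$ if all nodes $(i,j')$ with $j'<j$ are settled and satisfy $c_{ij'}^Ty^*=\beta^*_{ij'}$. In that case the convexity of $K'$ gives
\begin{equation}\label{eq:half}
\frac12\,y^*+\frac1{2M}\sum_{s=1}^MF_{ij}(u_s)\subseteq F'_{ij}(v).
\end{equation}
At an open node this contradicts \eqref{eq:wide}. So the node is settled. Let $o=c_{ij}^Ty^*-\beta^*_{ij}\in\Z$. Choosing in \eqref{eq:half} a maximizer of $c_{ij}^Ty$ in each summand gives a point $y\in F'_{ij}(v)$ with
\[
o=2\bigl(c_{ij}^Ty-\beta_{ij}(v)\bigr)-\bar\mu_{ij}.
\]
By \eqref{eq:chain}, it follows that $-\Gamma\le o\le2\mu_{ij}(v)-\bar\mu_{ij}$. The right-hand side is at most $\frac12$ if $j<l_i$. It is negative if $j=l_i$, by the similarity in Step~3. Thus either $o\in[-\Gamma,-1]$, or $o=0$, $j<l_i$, and $y^*$ reaches the next node.

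Since $y^*$ reaches the first node of every chain, it determines a pattern with settled nodes for which $Gy^*=2b(v)-\bar b$. This pattern has been treated, so $\theta^T(2b(v)-\bar b)=\theta^TGy^*$ is an integer. By \eqref{eq:theta} this number lies in $\Z+[\frac16,\frac23]$, a contradiction.
\end{proof}

\begin{theorem}[Integer hull of the infeasible scenarios]\label{thm:hull}
For fixed $n,p$ and every convex set $C\subseteq\R^n\times Y$,
\[
|\verts(\conv(S(Q,C)))|=O\bigl(|V|^{n+1}\varphi^{\,n+(p+1)2^p}\bigr).
\]
\end{theorem}

\begin{proof}
Let $K$ be the convex hull of the integer points of $C\cap(Q\times Y)$. Then $S(Q,K)=S(Q,C)$, and we may assume that this set is nonempty. Apply Lemma~\ref{lem:reflect} with $M=1$ to the set $A_0$ of vertices. For $u\in B$, the vertex $v$ is the midpoint of the points $u$ and $2v-u$ of $S(Q,K)$. Hence $B=\{v\}$ and $|A_0|\le T$.
\end{proof}

\section{Interpolation from an oracle}\label{sec:oracle}

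Let $\sigma\colon Q\cap\Z^n\to Y\cap\Z^p$ be any map. For $X\subseteq Q\cap\Z^n$ put
\[
K(X)=\conv\{(x,\sigma(x)):x\in X\}.
\]
We call $X$ an \emph{interpolation set} for $\sigma$ if $S(Q,K(X))=\emptyset$. Given such a set and a scenario $x$, Lenstra's algorithm finds an integer point $(x,y)\in K(X)$. The vector $y$ may differ from $\sigma(x)$, but $(x,y)$ lies in every convex set that contains the graph of $\sigma$.

We measure progress with the exchange of simplex vertices from~\cite{Lenstra}. Let $s$ be bounded and $M=2s+3$. Let $Z\subseteq\Z^s$ be an affinely independent subset of one residue class modulo $M$. We denote by $\langle Z\rangle$ the set of points of this class that are affine combinations of $Z$ with coefficients in $[-2,2]$. In particular $\langle\emptyset\rangle=\emptyset$.

\begin{lemma}[Simplex updates]\label{lem:simplex}
\begin{enumerate}[(a)]
\item If $Z\neq\emptyset$, there is a sum $z^*$ of $M-1$ points of $Z$ such that $(z+z^*)/M\in\conv(Z)\cap\Z^s$ for all $z\in\langle Z\rangle$.
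\item A point of the class outside $\langle Z\rangle$ can be used to update $Z$: either adding it raises the dimension, or exchanging it for a point of $Z$ more than doubles $\vol(\conv(Z))$. If all points have encoding size at most $\nu$, at most $O(\nu)$ successive updates are possible.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $z^*$ contain each of the at most $s+1$ points of $Z$ at least twice. Then $(z+z^*)/M$ has nonnegative barycentric coordinates, and it is an average of $M$ congruent points. For (b), a point outside $\langle Z\rangle$ either lies outside the affine hull or has a coefficient of absolute value greater than $2$. An exchange multiplies the volume by this absolute value. The volumes lie between $1/s!$ and $2^{O(\nu)}$.
\end{proof}

We use two algorithmic results. The first is due to Barvinok and Woods~\cite[Theorems 1.7 and 2.6, Corollary 3.7]{BW}. In fixed dimension, one can count in polynomial time the points of a set that is formed by unions, intersections and differences from boundedly many sets $\proj_x(R\cap\Z^r)$, where each $R$ is a rational polytope. By bisection, one can then find its $i$-th point in lexicographic order, and hence also sample from it uniformly.

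The second is Kannan's partition in the form of~\cite[Theorem 4.1]{ES}; only the deterministic algorithm needs it. Let $A_2$ be a rational matrix with $p$ columns such that the sets $\{y:A_2y\le b\}$ are polytopes. In polynomial time one can partition the vectors $b$ for which this set is nonempty into polynomially many parts. Each part is described by weak and strict linear inequalities in $b$ and boundedly many additional integer variables. Each part comes with boundedly many unimodular matrices $U_j$ and affine maps $T_j$. For $b$ in the part, $A_2y\le b$ has an integer solution if and only if one of the candidates $U_j\lceil T_jb\rceil$ is a solution.

\begin{theorem}[Interpolation from few scenarios]\label{thm:interp}
Fix $n,p$, and let $\sigma\colon Q\cap\Z^n\to Y\cap\Z^p$ be given by an evaluation oracle.
\begin{enumerate}[(a)]
\item Start with $X=\emptyset$ and, while $S(Q,K(X))$ is nonempty, add a uniformly random point of it to $X$. This produces an interpolation set with an expected $O(|V|^{2n+2}\varphi^{2e+2})$ evaluations, in expected time polynomial in $|V|$ and $\varphi$.
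\item An interpolation set can be found deterministically in time polynomial in $|V|$ and $\varphi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $S=S(Q,K(X))$ for the current set $X$.

(a) We divide the run into phases. Let $S_0$ be the set $S$ at the start of a phase, and let $M=2(n+p)+3$. Apply Lemma~\ref{lem:reflect} with $A_0=S_0$. Let $G$ be a largest subset of $2v-B$ on which the points $(x,\sigma(x))$ are congruent modulo $M$. Then $|G|\ge|S_0|/T'$ with $T'=M^{n+p}T$, and every average of $M$ points of $G$ lies in $S_0$. In particular $G\subseteq S_0$. The phase ends when $|S_0\setminus S|\ge|G|/4$.

For the analysis, start the phase with $Z=\emptyset$. Update $Z$ whenever the algorithm draws a point $x\in G$ with $(x,\sigma(x))\notin\langle Z\rangle$. By Lemma~\ref{lem:simplex}(a), each $x\in G$ with $(x,\sigma(x))\in\langle Z\rangle$ gives an integer point of $K(X)$. Its projection is an average of $M$ points of $G$, so it lies in $S_0\setminus S$. Different points $x$ give different projections.

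During the phase there are therefore fewer than $|G|/4$ such points $x$. Also, fewer than $|G|/4$ points of $G$ have left $S$. So each draw causes an update with probability at least $1/(2T')$. Only $O(\varphi)$ updates are possible, so the phase has expected length $O(T'\varphi)$. It multiplies $|S|$ by at most $1-1/(4T')$. Since $|Q\cap\Z^n|\le2^{O(\varphi)}$, there are $O(T'\varphi)$ phases, and the expected number of draws is $O(T^2\varphi^2)$.

This bound holds from every starting set $X$. By Markov's inequality, the number of draws therefore has an exponentially decaying tail, and each of its moments is polynomially bounded. By~\cite{BW}, a draw takes expected time polynomial in $|X|$, $|V|$ and $\varphi$.

(b) We describe one round, assuming $S\ne\emptyset$. Describe $K(X)$ by inequalities of size $O(\varphi)$. Enumerate all subsystems of the bounded cardinality given by Lemma~\ref{lem:reflect} for $M=1$, and add the constraints $y\in Y$ to each. By counting, select the resulting polyhedron $K'$ for which $S(Q,K')$ is largest. Then $S(Q,K')\subseteq S$ and $|S(Q,K')|\ge|S|/T$.

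Apply Kannan's partition to the system defining $K'_x$. For each part, introduce integer variables for the roundings and choose a violated inequality for each candidate. The points with $K'_x=\emptyset$ are described by choosing a violated inequality of $\proj_x(K')$. The additional variables can be confined to a box of polynomial encoding size. This writes $S(Q,K')$ as a union of sets $\proj_x(R\cap\Z^r)$, with rational polytopes $R$ and bounded $r$. The number and the encoding size of these polytopes are polynomial in $|V|$ and $\varphi$ and do not depend on $|X|$. Select the largest such set $G=\proj_x(R\cap\Z^r)$.

Let $M=2(r+p)+3$. For each residue class $\rho$ of $\Z^{r+p}$ modulo $M$, start with $Z_\rho=\emptyset$. As long as some $x\in G$ lies in none of the sets $\proj_x\langle Z_\rho\rangle$, find such a point by~\cite{BW}. Find $\hat x\in R\cap\Z^r$ projecting to $x$, add $x$ to $X$, and use $(\hat x,\sigma(x))$ to update the set $Z_\rho$ of its class. This ends after a number of evaluations polynomial in $|V|$ and $\varphi$.

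At the end, one set $\proj_x\langle Z_\rho\rangle$ contains at least $|G|/M^{r+p}$ points. By Lemma~\ref{lem:simplex}(a), the integer points of $\conv(Z_\rho)$ have at least as many distinct projections. These projections lie in $G$, because $R$ is convex, and they have left $S$. Each round thus removes an inverse polynomial fraction of $S$, with a polynomial independent of $|X|$. Polynomially many rounds suffice.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:maxmin}]
Let $\sigma(x)$ be the minimizer returned by the oracle, and compute an interpolation set $X$. Every scenario $x$ has an integer point $(x,y)\in K(X)$ above it. By quasiconvexity, $\Phi(x)\le f(x,y)\le\max_{x'\in X}\Phi(x')$.
\end{proof}

A \emph{recourse oracle} for $C$ returns, for a scenario $x$, a point of $C_x\cap\Z^p$ or reports that there is none.

\begin{theorem}[Integer hull from a recourse oracle]\label{thm:compute}
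Fix $n,p$, and let a convex set $C\subseteq\R^n\times Y$ be given by a recourse oracle. Then the vertices of $\conv(S(Q,C))$ can be computed in time polynomial in $|V|$ and $\varphi$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:maxmin} with $f=0$ on $C$ and $f=1$ elsewhere. For any rational polytope $Q'\subseteq Q$, this finds a point of $S(Q',C)$ or shows that there is none. By bisection we can therefore maximize a linear function over $S(Q,C)$. Breaking ties lexicographically gives a vertex of the hull.

Starting from one vertex, compute an inequality description of the convex hull of the known vertices. Maximize the left-hand side of each inequality over $S(Q,C)$. Either this yields a new vertex, or the list is complete. Theorem~\ref{thm:hull} bounds the number of iterations.
\end{proof}

\section{Lower bounds in the plane}\label{sec:lower}

The integer hull of a triangle has only $O(\varphi)$ vertices. We now replace each vertex by a small copy of the vertex set of such a hull, and repeat this $k$ times. To certify that a point is not in the resulting set, it is enough to name one level and exhibit the point's leading digits up to that level. This takes only $\log_2k+O(1)$ integer variables.

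\begin{theorem}[The exponent is exponential in $p$]\label{thm:lower}
Fix $p\ge7$ and let $k=2^{p-7}$. For every sufficiently large $\varphi$, there is a square $Q\subseteq\R^2$ with vertices of encoding size at most $\varphi$ for which the following hold.
\begin{enumerate}[(a)]
\item For some polytope $C\subseteq\R^2\times Y$, the polygon $\conv(S(Q,C))$ has $\Omega(\varphi^k)$ vertices.
\item For some map $\sigma\colon Q\cap\Z^2\to Y\cap\Z^p$, every interpolation set has $\Omega(\varphi^k)$ points.
\item Suppose that an algorithm decides whether $S(Q,C)=\emptyset$, with error probability at most $1/3$, for all polytopes $C\subseteq\R^2\times Y$ given by a recourse oracle and a separation oracle. Then it makes an expected $\Omega(\varphi^k)$ calls on some input.
\end{enumerate}
\end{theorem}

\begin{proof}
By~\cite{BHL}, for every $m$ there is a rational triangle $\Delta$ of size $O(m)$ whose integer hull has at least $4m$ vertices. Each vertex is the unique maximizer of an integer vector of size $O(m)$ with no zero entry. After reflecting $\Delta$ in the coordinate axes, there is a set $W$ of $m$ vertices for which these vectors are positive.

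We construct sets $S_l\subseteq[0,N_l)^2\cap\Z^2$ for $l=0,\dots,k$, with $N_l=2^{O(m)}$, such that $S_l$ has $m^l$ points and all are vertices of $\conv(S_l)$. Let $S_0=\{0\}$ and $N_0=1$.

Given $s\in S_{l-1}$, take a primitive integer vector of size $O(m)$ that is maximized over $S_{l-1}$ only at $s$. Extend it to a basis of $\Z^2$, and add a large multiple of it to the second basis vector. This gives a unimodular matrix $U_s$ of size $O(m)$, both of whose rows are maximized over $S_{l-1}$ only at $s$. Translate $U_s^{-1}\Delta$ and $U_s^{-1}W$ by a common integer vector to obtain $\Delta_s$ and $W_s\subseteq[0,a]^2$, where $a=2^{O(m)}$ does not depend on $s$.

For each $t\in W_s$, some positive integer combination $c_{s,t}$ of the rows of $U_s$, of size $O(m)$, is maximized over $W_s$ only at $t$. It is also maximized over $S_{l-1}$ only at $s$. Choose an integer $b_l=2^{O(m)}$ larger than all the numbers $a\|c_{s,t}\|_1$, and set
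\[
S_l=\{b_ls+t:s\in S_{l-1},\ t\in W_s\},\qquad N_l=b_lN_{l-1}.
\]
Then $c_{s,t}$ is maximized over $S_l$ only at $b_ls+t$, as required.

Note that $\Z^2\setminus W_s$ is covered by four convex sets $D_{s,1},\dots,D_{s,4}$ that avoid $W_s$. Three are the open halfplanes outside $\Delta_s$. The fourth is the integer hull of $\Delta_s$ with the vertices $W_s$ deleted.

Let $Q=[0,N_k-1]^2$. For $x\in Q\cap\Z^2$, put $x^{(l)}=\lfloor xN_l/N_k\rfloor$. If $x\in S_k$, then $x^{(l)}\in S_l$ for all $l$. Choose distinct codes $\chi_*$ and $\chi_{l,i}$, for $1\le l\le k$ and $1\le i\le4$, in $\{0,1\}^{p-4}$. For $x\in S_k$, put $\sigma(x)=(\chi_*,0,0)$. For $x\notin S_k$, let $l$ be the first index with $x^{(l)}\notin S_l$. Let $s=x^{(l-1)}$, choose $i$ with $x^{(l)}-b_ls\in D_{s,i}$, and put
\[
\sigma(x)=(\chi_{l,i},\,x^{(l-1)},\,x^{(l)})\in\Z^p .
\]
For a suitable $m=\Omega(\varphi)$, the vertices of $Q$ have size at most $\varphi$ and $\sigma$ takes values in $Y$. Let $C^*$ be the convex hull of the graph of $\sigma$.

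We claim that for $x\in S_k$, an integer point $(x,\chi,s,s')$ is a convex combination of points of the graph only in the trivial way, as $(x,\sigma(x))$. Since $\chi$ is a vertex of the unit cube, all points in such a combination have the code $\chi$. Suppose that $\chi=\chi_{l,i}$. The inequalities
\[
0\le x-\tfrac{N_k}{N_l}s'\le\tfrac{N_k}{N_l}-1,\qquad 0\le s'-b_ls\le b_l-1
\]
hold coordinatewise for these points, and hence for the combination. So $s'=x^{(l)}$ and $s=x^{(l-1)}$. As $s$ is a vertex of $\conv(S_{l-1})$, all points in the combination have this same $s$. Therefore $s'-b_ls\in D_{s,i}$, which contradicts $s'-b_ls\in W_s$. Hence $\chi=\chi_*$, and the claim follows because $x$ is a vertex of $\conv(S_k)$.

By the claim, every interpolation set contains $S_k$, which proves (b). For (a), let $C$ be the convex hull of the points $(x,\sigma(x))$ with $x\notin S_k$. Then $S(Q,C)=S_k$.

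For (c), note that $S(Q,C^*)=\emptyset$. For $x\in S_k$, the point $(x,\sigma(x))$ is a vertex of $C^*$. Obtain $C^x$ by cutting off a cap at this vertex, with the caps so small that they are pairwise disjoint and contain no other integer points. Then $S(Q,C^x)=\{x\}$. The oracles for $C^x$ can answer like those for $C^*$, except for the recourse query $x$ and for separation queries in the cap. On input $C^*$, the algorithm must make such a query with probability at least $1/3$ for each $x\in S_k$. No query serves two points $x$, so the expected number of calls is at least $m^k/3$.
\end{proof}

Part (c), applied to the function that is $0$ on $C$ and $1$ elsewhere, completes the proof of Theorem~\ref{thm:maxmin}.

\begin{remark}
For $n\ge4$, take the product of the construction in (a) with the simplices in $\R^{n-2}$ from~\cite{BHL}. For $p\ge7$, this places the optimal exponent in Theorem~\ref{thm:hull} between $n-3+2^{p-7}$ and $n+(p+1)2^p$. We do not know whether the factor $p+1$ can be replaced by a constant.
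\end{remark}

\section{Mixed-integer hull with recourse from vertices}\label{sec:mixed}

We now let the numbers $d$ and $q$ of continuous variables be part of the input. In this section $V\subseteq\Q^{n+d}$ is finite, $P=\conv(V)$, and $R\subseteq\R^{n+d}\times\R^p\times\R^q$ is a rational polytope given by inequalities. The set of infeasible scenarios is
\[
S=\{x\in P\cap(\Z^n\times\R^d):(x,y,z)\notin R\text{ for all }(y,z)\in\Z^p\times\R^q\}.
\]
It need not be closed. Let $C$ be the projection of $R$ onto $(x,y)$; we never compute it. The vertices of a mixed-integer hull lie in faces of dimension at most $n$~\cite{HOW}. Integer recourse raises the relevant dimension by at most $2^p$.

\begin{lemma}[Relevant simplices]\label{lem:relevant}
Every point of $S$ is a convex combination of points of $S$ that lie in simplices spanned by at most $n+2^p+1$ points of $V$.
\end{lemma}

\begin{proof}
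Let $x\in S$. By Doignon's theorem, there are at most $2^p$ inequalities $a_i^Tx+b_i^Ty\le\alpha_i$ of $C$ that have no integer solution $y$ for this $x$. Consider the points $x'\in P$ that agree with $x$ in the first $n$ coordinates and satisfy $a_i^Tx'=a_i^Tx$ for all $i$. They all belong to $S$. Their representations as convex combinations of $V$ form a polytope in $\R^V_{\ge0}$ defined by at most $n+2^p+1$ equations. Each vertex of this polytope has at most that many nonzero entries.
\end{proof}

\begin{theorem}[Mixed-integer hull of the infeasible scenarios]\label{thm:mixed}
Fix $n,p$, and let $L$ be the total encoding size of $V$ and $R$. The closure $H$ of $\conv(S)$ is a rational polytope with $O(L^{ce})$ vertices, where $c$ is an absolute constant. These vertices can be computed in time polynomial in $L$.
\end{theorem}

\begin{proof}
Below, $\pi$ stands for polynomials in $L$ whose degrees are absolute constants. Distances are measured in the maximum norm. The polytope $C$ has an integer inequality description with rows of size at most $\pi$, and $\|y\|_\infty\le2^\pi$ on $C$. Let $\Delta$ range over the simplices of Lemma~\ref{lem:relevant}. For $\xi\in\Z^n$, let $\Delta_\xi$ consist of the points of $\Delta$ whose first $n$ coordinates equal $\xi$.

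Choose a violated inequality of $C$ for each integer $y$ with $\|y\|_\infty\le2^\pi$. This writes $S\cap\Delta$ as a finite union of sets
\begin{equation}\label{eq:piece}
\{x\in\Delta_\xi:g_j(x)>0\text{ for all }j\},
\end{equation}
with affine functions $g_j$ of size at most $\pi$. If such a set is nonempty, its closure is given by the weak inequalities and has vertices of size at most $\pi$. By Lemma~\ref{lem:relevant}, $H$ is the convex hull of these closures. So $H$ is a polytope whose vertices and inequalities have size at most $\pi$.

We discretize by scaling, as in~\cite{HOW}. Let $\lambda(x)$ be the vector of barycentric coordinates of $x\in\Delta$. In these coordinates, $\Delta_\xi$ is defined by nonnegativity and $n+1$ equations whose matrix does not depend on $\xi$. Clear the denominators of this matrix, and let $t_0\le2^\pi$ be the product of the absolute values of its boundedly many nonzero subdeterminants. Then $t_0\lambda(x)$ is integer at all vertices of all sets $\Delta_\xi$. Let $t=t_0t_1$ for a positive integer $t_1$. By rounding convex combinations of vertices, each point of $\Delta_\xi$ lies within distance $2^\pi/t_1$ of a point $x\in\Delta_\xi$ for which $t\lambda(x)$ is integer.

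In the coordinates $(\xi,t\lambda)$, the points $x\in S\cap\Delta$ with integer $t\lambda(x)$ form a set $S(Q,C')$. Here $Q$ is a simplex in a space of dimension at most $2n+2^p+1$, and $C'$ is convex. Lenstra's mixed-integer algorithm~\cite{Lenstra}, applied to $R$, is a recourse oracle for $C'$. By Theorem~\ref{thm:compute}, we obtain the vertices of the convex hull of these points. Let $W\subseteq S$ be the union of the resulting lists over all $\Delta$.

We claim that every vertex $h$ of $H$ lies within distance $2^\pi/t_1$ of a point of $W$, once $t_1\ge2^\pi$. The vertex $h$ belongs to the closure of a set \eqref{eq:piece}. The barycenter $x^0$ of a maximal affinely independent set of vertices of this closure satisfies $g_j(x^0)\ge2^{-\pi}$ for all $j$. Move from $h$ towards $x^0$ by a fraction $2^\pi/t_1$ of the way, and round within $\Delta_\xi$. If the fraction is chosen large enough compared with the rounding error, all $g_j$ stay positive. So $\conv(W)$ comes within distance $2^\pi/t_1$ of $h$.

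Now let $a$ be an integer vector of size at most $\pi$ that is maximized over $H$ only at $h$. We have $\|x-h\|_\infty\le2^\pi a^T(h-x)$ for all vertices $x$ of $H$, and hence for all $x\in H$. A maximizer of $a$ in $W$ proves the claim.

Finally, take $t_1=2^\pi$ large enough. For each point of $W$, use continued fractions~\cite[Chapter 6]{Schrijver} to look for a point within the distance of the claim whose coordinates obey the size bound for the vertices of $H$. There is at most one such point. It violates an inequality of $H$ by at most $2^\pi/t_1$, whereas a positive violation would be at least $2^{-\pi}$, with both polynomials independent of $t_1$. So it lies in $H$. By the claim, the points found include all vertices of $H$, and linear programming discards the others.

There are at most $|V|^{n+2^p+1}$ simplices. By Theorem~\ref{thm:hull}, each contributes $O(\pi^{3e})$ points to $W$. This gives the bound on the number of vertices.
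\end{proof}

For $R=\emptyset$, the polytope $H$ is the mixed-integer hull of $P$, and we recover the polynomial time algorithm of~\cite{HOW}.

\begin{remark}
Theorem~\ref{thm:mixed} also evaluates the second stage of a robust mixed-integer linear program, for fixed $n,p$ and an uncertainty set given by its vertices. Suppose that $S=\emptyset$ and that a rational linear recourse cost has absolute value less than $U$ on $R$. Add a continuous scenario variable $\tau\in[-U,U]$ and require the cost to be at most $\tau$. The largest value of $\tau$ at a vertex of the new hull is the supremum of the optimal recourse costs. The vertex description cannot be replaced by an inequality description unless $\mathrm{P}=\mathrm{NP}$. Even for $n=p=0$, deciding whether $S=\emptyset$ would then include testing whether a polytope given by inequalities lies in one given by vertices, which is coNP-complete~\cite{FO}.
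\end{remark}

\end{document}
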